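# BEYOND THE NEXT ORDER: READINGS AND ROUNDS FOR PREDICTING ZEROTH-ORDER ADAM'S RESPONSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Query laws with matching low-order moments can give zeroth-order Adam different mean updates at equilibrium. In a local exponential-loss model, Anonymous (2027) proved that $d-r$ scalar expectation readings are necessary and sufficient to recover the leading difference, where $d$ is the dimension and $r$ the active-row rank. Under the same hypotheses, we characterize the information needed for error $O((1-\beta_2)^N)$ at every order $N$. For readings fixed in advance, the minimum is the rank of a higher-order response operator and grows as $\Theta(N^r)$. In the basic matched class with $d\ge4$, it equals $\frac{3d}{r!}(2N/3)^r+O(N^{r-1})$. If readings are chosen in $L$ successive rounds, the minimum is $\Theta(N^{1/(1-(1-1/r)^L)})$, uniformly in $L$. We also show that tuning $d-r$ readings to $\beta_2$ improves the known error order from $m$ to $2m-2$ when the matching order $m$ exceeds two, and that $2m-2$ is optimal for one round. All lower bounds hold against arbitrary bounded readings, and polynomial readings attain the upper bounds.

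## 1 INTRODUCTION

Zeroth-order (ZO) Adam divides one moving average of random gradient estimates by the square root of another. Its mean update therefore depends on more of the query law than the estimator's mean and covariance. The law also determines the equilibrium at which this update is evaluated.

Anonymous (2027) asked how many further expectations of the law, called *readings*, are needed to predict the equilibrium response. Put $\delta=1-\beta_2$. If the input moments agree through order $2m-1$, responses differ by $O(\delta^{m-1})$. The main theorem of that paper shows that, under coordinate nondegeneracy, exactly $d-r$ readings reduce the error to $O(\delta^m)$. At this accuracy the response is affine in the law, and the count is the rank of its linear part.

We ask *how much information is needed for error $O(\delta^N)$, for arbitrary $N$?* The affine description fails at order $\delta^{2m-2}$, for two reasons. Unknown moments begin to multiply one another. They must also be evaluated at an equilibrium whose location is itself unknown. A predictor can then benefit from locating the equilibrium before choosing its remaining readings.

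Let $k_L(N)$ be the least number of readings when they may be chosen in $L$ rounds. Our main result is

$$
k_L(N)=\Theta\big(N^{\gamma_L}\big),\qquad \gamma_L=\frac1{1-(1-1/r)^L},
$$

with constants independent of $N$ and $L$. One round costs $\Theta(N^r)$, and unlimited rounds cost $\Theta(N)$. Thus additional active rows, which lower the leading count $d-r$, raise the growth exponent of the one-round count.

**Contributions. Exact counts beyond the leading term.** Theorem 1 extends the rank characterization to every order and evaluates it through order $2m-1$. Its first case, $N=m$, is the known count $d-r$.

**Readings versus rounds.** Theorem 2 proves matching upper and lower bounds for every order and every number of rounds.

**The leading constant.** Theorem 3 gives the asymptotically exact number of fixed readings for $m=2$ and $d\ge4$. It extends to larger $m$ under a condition on the reference equilibrium.

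## 2 RELATED WORK

**ZO estimation and Adam's response.** The model, the moment class and the reading problem come from Anonymous (2027). We also use that paper's weighted-cumulant identities, root-adjustment identity, Stieltjes representation and idea of perturbing densities by spherical polynomials. Its Theorem 20 gains one further order on a single fiber of a separate three-dimensional class. The results below hold on the whole class of its Theorem 1.

**Adaptive dynamics.** Dereich & Jentzen (2024) study the Adam vector field and its first-order approximation. An & Huo (2026) expand Adam's displaced target to second order for linear temporal-difference learning, and cancel the displacement by extrapolation. These works concern convergence and bias rather than reading counts.

**Information recovery.** For linear problems on symmetric convex sets, deterministic adaption improves the error by at most a constant factor. Krieg, Novak & Ullrich (2024; 2026) discuss this fact and treat general convex sets. Our target is nonlinear in the measured object. The rank formula in Theorem 1 applies the familiar description of a polynomial's essential variables by its derivatives (Carlini, 2006). The round-by-round adversary follows the pattern of Valiant (1975). For $r=2$, our exponent coincides with that of maximum finding in $L$ rounds (Häggkvist & Hell, 1980).

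**Algebraic tools.** We use total positivity (Karlin, 1968) and the Lefschetz property of monomial complete intersections (Stanley, 1980; Watanabe, 1987). The consequence we need concerns multiplication by a sum of squares. Jonsson Kling & Lundqvist (2026) study multiplication by general power sums.

## 3 PROBLEM SETUP

**Model.** Let $Z\in\mathbb R^{r\times d}$ have independent rows $z_i^\top$. The loss is a positive combination of the functions $e^{-z_i^\top w}$, and Adam's stabilizer is annealed at rate $\kappa>0$. The slow state is $x=(p,\lambda)\in\mathbb R^r$. Here $p\in\mathbb R^{r-1}$ lists the first $r-1$ shares of the loss, and $\lambda$ is the stabilizer divided by the loss. Put

$$
a(p)=z_r+\sum_{i<r}p_i(z_i-z_r),\qquad X_j(p,v)=v_j\,v^\top a(p),\qquad f_\lambda(s)=\frac1{\lambda+\sqrt s}.
$$

A query law $D$ is a probability measure on the sphere $\|v\|^2=d$. Let $G_{j,0},G_{j,1},\dots$ be averages of $X_j(p,v)$ over independent batches of $q$ IID directions from $D$. The stationary mean update is

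$$
H_{D,j}(x)=\mathbb E[A_jf_\lambda(V_j)],\qquad A_j=(1-\beta_1)\sum_{t\ge0}\beta_1^tG_{j,t},\qquad V_j=\delta\sum_{t\ge0}\beta_2^tG_{j,t}^2 .
$$

With $p_r=1-\sum_{i<r}p_i$, the slow dynamics move $\log(p_i/p_r)$ at rate $(z_r-z_i)^\top H_D$ and $\log\lambda$ at rate $a^\top H_D-\kappa$. Their equilibria, or *roots*, solve $ZH_D(x)=\kappa\mathbf 1$.

**Response at a law's own root.** Fix $d\ge3$, $1\le r<d$, $m\ge2$, $q\ge1$ and $\beta_1\in[0,1)$. Let $D^\circ$ be an isotropic reference law with $D^\circ\ge c^\circ\sigma$, where $c^\circ>0$ and $\sigma$ is the uniform law on the sphere. Define

$$
\mathcal C=\{D:\ \mathbb E_DX_j(p,v)^n=\mathbb E_{D^\circ}X_j(p,v)^n\ \text{ for all } j,\ p \text{ and } n<2m\}.
$$

All members share $\mathbb EG_{j,t}=a_j(p)$ and $\nu_j(p)=\mathbb EG_{j,t}^2$. They also share the limiting field $H_{0,j}=a_jf_\lambda(\nu_j)$.

Assume that the slow dynamics of $H_0$ have an interior Hurwitz root $x^\circ=(p^\circ,\lambda^\circ)$, with $\lambda^\circ>0$ and every coordinate of $a^\circ=a(p^\circ)$ nonzero. These are the hypotheses under which Anonymous (2027, Theorem 1) obtains the count $d-r$. They are in force throughout.

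Put $E^\circ=D_xH_0(x^\circ)$. By Lemma 4 of that paper and its proof, $ZE^\circ$ is invertible. Moreover, for small $\delta$, each $D\in\mathcal C$ has a unique attracting root $x_D=(p_D,\lambda_D)$ in a common neighborhood of $x^\circ$, and $x_D=x^\circ+O(\delta)$ uniformly. The target is $U_D=H_D(x_D)$. We write $P^\circ=I-E^\circ(ZE^\circ)^{-1}Z$ for the projection onto $\ker Z$ along the range of $E^\circ$.

**Available information.** A reading is the exact value of $\mathbb E_D\psi(v)$ for a bounded measurable function $\psi$. A deterministic predictor knows the model, $D^\circ$ and $\delta$, and outputs an estimate $\widehat U$ from its readings. It has *order $N$* if

$$
\sup_{D\in\mathcal C}\|\widehat U-U_D\|=O(\delta^N)\qquad(\delta\downarrow0).
$$

We consider the least number of readings that achieves order $N$ in three settings.

- For $k_{\rm fix}(N)$, the functions $\psi$ are fixed independently of $\delta$.
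- For $k_L(N)$, they are chosen in $L$ rounds, and may depend on $\delta$ and on the answers in earlier rounds.
- For $k_\infty(N)$, the number of rounds is unrestricted.

Thus $k_\infty\le k_L\le k_1\le k_{\rm fix}$.

## 4 HOW MUCH INFORMATION DOES EACH ORDER REQUIRE?

### 4.1 Exact counts

Appendix A encodes the moments of $D-D^\circ$ through degree $4N$ by a vector $h_D$ in a finite-dimensional space $\mathcal V$. It constructs polynomial maps $u_i:\mathcal V\to\mathbb R^d$ with

$$
U_D=\sum_{i<N}\delta^iu_i(h_D)+O(\delta^N).
$$

The order-$N$ response operator sends a direction $\eta\in\mathcal V$ to the tuple of polynomials $\mathsf B^{(N)}\eta=(\partial_\eta u_i)_{i<N}$.

**Theorem 1** (Minimal information beyond the next order)**.** *For every integer $N\ge m$,*

$$
k_{\rm fix}(N)=\operatorname{rank}\mathsf B^{(N)},
$$

*and polynomial readings of degree at most $4N$ attain this count. Moreover:*

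*(a) If $m\le N\le2m-2$, then for all $1\le L\le\infty$,*

$$
k_L(N)=d-r,\qquad k_{\rm fix}(N)=(N-m+1)(d-r).
$$

*(b) There is $\iota\in\{0,1\}$, with $\iota=0$ whenever $d>2r$, such that*

$$
k_1(2m-1)=r(d-r+1)-\iota,\qquad k_{\rm fix}(2m-1)=k_1(2m-1)+(m-1)(d-r).
$$

Equation (9) defines $\iota$ through a finite linear system. In all cases $k_1(2m-1)>d-r$. The best integer order for $d-r$ simultaneous readings is therefore exactly $2m-2$. The readings of Anonymous (2027) attain order $m$.

### 4.2 Readings and rounds

Put $\rho=1-1/r$, $\gamma_L=(1-\rho^L)^{-1}$ and $\gamma_\infty=1$.

**Theorem 2** (Every order and every number of rounds)**.** *There is $c=c(d,r,m)>0$ such that, for all integers $N\ge m$ and all $1\le L\le\infty$,*

$$
cN^{\gamma_L}\le k_L(N)\le4^rd\,N^{\gamma_L},\qquad cN^r\le k_{\rm fix}(N)\le4^rd\,N^r .
$$

In particular, no finite number of readings achieves all orders. Since $\rho^L\le\gamma_L-1\le r\rho^L$, the theorem also shows that, for $r\ge2$,

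$$
\frac{\log\log N}{\log\big(r/(r-1)\big)}+O(1)
$$

rounds are necessary and sufficient for a count linear in $N$.

**An attaining predictor.** Suppose the root is known within $O(\delta^\tau)$. Accuracy $\delta^{\tau'}$ involves $O(\tau')$ moments, each a polynomial in the $r-1$ shares. It suffices to read their derivatives of order less than $\tau'/\tau$ at the current estimate. One round of $k$ readings therefore raises $\tau$ to about $k^{1/r}\tau^\rho$.

**Why fewer readings fail.** An adversary keeps a ball of roots compatible with the answers, and places a grid in it. Too few readings leave some moments free at one grid point. Adam's field has a definite Hessian in those moments, so their effect cannot cancel. Varying them produces a smaller ball of compatible roots and responses, and the argument repeats.

### 4.3 The leading constant

**Theorem 3** (Asymptotically exact fixed count)**.** *Suppose $(d,r)\ne(3,2)$ and $p_{D^\circ}=p^\circ+O(\delta^{m-1})$. Then, as $N\to\infty$,*

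$$
k_{\rm fix}(N)=\frac{d\,(2N)^r}{r!\,(2m-1)^{r-1}}+O(N^{r-1}).
$$

The condition on $p_{D^\circ}$ is automatic if $m=2$ or $r=1$. It also holds for every $m$ in the explicit stable family of Anonymous (2027, Corollary 5). There, permuting the first $r$ coordinates permutes the rows and preserves $D^\circ$, so the unique reference root has uniform shares.

The leading constant contains $d$ rather than $d-r$. Root adjustment removes $r$ directions for each law, but these directions vary with the law.

For example, take $d=10$, $r=3$ and $m=2$. Order two needs $7$ readings. Order three needs exactly $31$ fixed readings, or $24$ simultaneous readings tuned to $\delta$. Order $N$ needs $\frac{40}{27}N^3+O(N^2)$ fixed readings, $\Theta(N^{9/5})$ readings in two rounds, and $\Theta(N)$ with unlimited rounds.

## 5 CONCLUSION

The count $d-r$ is the first term of a sequence that grows as $N^r$. The exponent comes from uncertainty about the equilibrium, and each further round reduces it by a sharply determined amount.

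The results concern exact expectations and deterministic predictors, with $N$ fixed before $\delta\downarrow0$. They do not bound sampling cost. We have not determined the leading constants of $k_L$, or that of $k_{\rm fix}$ outside the range of Theorem 3.

## A CORE TOOLS: EXPANSION, LEGAL MOMENTS, AND ROOTS

Fix a truncation order $M\ge m$. A *level* is an integer $n$ with $2m\le n\le2M$. Put $\ell(n)=\lceil n/2\rceil-1$. Constants in estimates as $\delta\downarrow0$ may depend on the model and on $M$, but not on the law. When $r=1$, the variable $p$ is absent and the only multi-index is $\alpha=0$.

### A.1 The shared-history expansion at every order

Put $Y_j=(X_j+(q-1)a_j)/q$ and

$$
\varphi_{j,2i}=\frac{qY_j^{2i}}{i\cdot i!},\qquad \varphi_{j,2i+1}=\frac{qY_j^{2i+1}}{i!},\qquad \theta_{j,n}(p)=(\mathbb E_D-\mathbb E_{D^\circ})\varphi_{j,n}(p,v).
$$

Each $\theta_{j,n}$ is a polynomial in $p$ of degree at most $n$. It vanishes for $n<2m$. For a polynomial $\pi(s)=\sum_i\pi_is^i$, write

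$$
\langle\pi\rangle_{j,x}=\sum_i\pi_if_\lambda^{(i)}(\nu_j(p)).
$$

We omit $x$ when $x=x^\circ$. Finally, set $\chi_{j,2i}=a_js^i$ and $\chi_{j,2i+1}=s^i$.

**Lemma 4** (Smooth dependence on scaled moments)**.** *There are functions $\Psi_j(\delta,x,y)$, polynomial in $y=(y_n)_{2m\le n\le2M}$ with coefficients smooth near $(0,x^\circ)$, such that*

$$
H_{D,j}(x)=\Psi_j\big(\delta,x,(\delta^{\ell(n)}\theta_{j,n}(p))_n\big)+O(\delta^M)
$$

*uniformly for $D\in\mathcal C$ and $x$ near $x^\circ$. At $\delta=0$ and $y=0$,*

$$
\Psi_j=H_{0,j},\qquad \partial_{y_n}\Psi_j=\langle\chi_{j,n}\rangle_{j,x},\qquad \partial_{y_{2i}}\partial_{y_n}\Psi_j=\langle s^i\chi_{j,n}\rangle_{j,x}. \tag{1}
$$

*Proof.* Drop $j$. Let $G$ be one batch input and put $W=V-\nu$. Let $c_{2i}$ be the $i$th cumulant of $G^2$, and let $c_{2i+1}$ be the joint cumulant of $G$ and $i$ copies of $G^2$. Cumulants add over independent lags. Hence, as formal power series in $s$,

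$$
\mathbb E[Ae^{sW}]=\Big(a+\sum_{i\ge1}\frac{(1-\beta_1)\delta^i}{1-\beta_1\beta_2^i}\,\frac{c_{2i+1}s^i}{i!}\Big)\exp\Big(\sum_{i\ge2}\frac{\delta^i}{1-\beta_2^i}\,\frac{c_{2i}s^i}{i!}\Big). \tag{2}
$$

The $\delta$-dependent factor of $c_n$ is $\delta^{\ell(n)}$ times a function smooth at $\delta=0$. The value of that function at zero is $1$ for odd $n$, and $1/i$ for $n=2i$.

The exponential in (2) is $\mathbb Ee^{sW}$. Since $i-1\ge i/2$ for $i\ge2$, it gives $\mathbb EW^{2M}=O(\delta^M)$. Near $x^\circ$, the variables $A$, $V$ and $f_\lambda(V)$ are bounded, and $\nu\ge a^2$ is bounded below. The Taylor polynomial of $f_\lambda$ at $\nu$ of degree $2M$ therefore has error at most $CW^{2M}$ over the entire range of $V$. Up to $O(\delta^M)$, we obtain $H_D$ by truncating (2) after $s^{2M}$ and applying $\langle\cdot\rangle_x$.

We next express the cumulants through the $\theta_n$, temporarily allowing $n>2M$. Expand the batch law as $(D^\circ+(D-D^\circ))^{\otimes q}$. If all directions but the first have law $D^\circ$, then $G$ equals $Y(v_1)$ plus an independent centered variable. Thus $(\mathbb E_D-\mathbb E_{D^\circ})G^n$ is the sum of:

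- the term $q(\mathbb E_D-\mathbb E_{D^\circ})Y^n$;
- multiples of $\theta_{n'}$ with $n'\le n-2$;
- multiples of products $\theta_{n_1}\cdots\theta_{n_t}$ with $t\ge2$ and $\sum_i n_i\le n$.

All coefficients are polynomials in $p$. The cumulant $c_n$ equals $\mathbb EG^n$ plus a combination of products of lower moments of total order $n$. Only even moments occur when $n$ is even. Consequently $c_n(D)-c_n(D^\circ)$ has the same description, with the second item replaced by the condition $\ell(n')<\ell(n)$.

Now $2\ell(n_i)$ equals $n_i-1$ for odd $n_i$ and $n_i-2$ for even $n_i$. Each product therefore satisfies $\sum_i\ell(n_i)\le\ell(n)$. Equality requires even $n$ and exactly two factors, both of odd index. It follows that $\delta^{\ell(n)}c_n$ is a polynomial in $\delta$, $p$ and the variables $y_{n'}=\delta^{\ell(n')}\theta_{n'}$. In these variables, (2) at $\delta=0$ becomes

$$
\Big(a+\sum_{i\ge m}y_{2i+1}s^i\Big)\exp\Big(\sum_{i\ge m}y_{2i}s^i+\text{terms quadratic in the odd-indexed }y_n\Big).
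$$

Setting $y_n=0$ for $n>2M$ costs $O(\delta^M)$. This defines $\Psi$, and differentiation gives (1). □

**Lemma 5** (Positivity of Adam's kernel)**.** *Let $\lambda,\nu>0$ and $f=f_\lambda$. If $\mathcal I,\mathcal I'\subset\mathbb N_0$ have the same finite size, the matrix $[f^{(i+i')}(\nu)]_{i\in\mathcal I,\,i'\in\mathcal I'}$ is invertible. It is positive definite if $\mathcal I=\mathcal I'$. Also, at $\nu$,*

$$
\omega:=\frac{f^{(2m)}f^2-f^{(m)}(f^2)^{(m)}}{(f^{(m)})^2}>0 .
$$

*Proof.* Start from

$$
f(s)=\frac1\pi\int_0^\infty\frac{\sqrt u\,du}{(\lambda^2+u)(s+u)}.
$$

Writing $(s+u)^{-1}$ as a Laplace integral gives $f^{(i)}(\nu)=\int_0^\infty(-t)^iw(t)\,dt$ with $w>0$. This proves positive definiteness. By the integral Cauchy–Binet formula, the general determinant equals, up to sign,

$$
\int_{0<t_1<\dots<t_{|\mathcal I|}}\det[t_l^{\,i}]_{l,\,i\in\mathcal I}\ \det[t_l^{\,i'}]_{l,\,i'\in\mathcal I'}\ \prod_l w(t_l)\,dt_l .
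$$

Both generalized Vandermonde determinants are positive, so the integral is nonzero.

The first representation also shows that $\mu_i=(-1)^if^{(i)}(\nu)/i!$ is positive and log-convex in $i$. Leibniz's rule gives

$$
f^{(m)}(f^2)^{(m)}=m!^2\mu_m\sum_{i=0}^m\mu_i\mu_{m-i}\le m!(m+1)!\,\mu_0\mu_m^2\le m!(m+1)!\,\mu_0^2\mu_{2m}.
$$

For $m\ge2$, this is less than $(2m)!\,\mu_0^2\mu_{2m}=f^{(2m)}f^2$. □

### A.2 Legal moment directions and their derivatives

Let $\mathcal V\subset L^2(\sigma)$ consist of the polynomials of degree at most $4M$ that are orthogonal to $1$ and to all $X_j(p,\cdot)^n$ with $n<2m$. For $D\in\mathcal C$, there is a unique $h_D\in\mathcal V$ with

$$
(\mathbb E_D-\mathbb E_{D^\circ})\psi=\int\psi h_D\,d\sigma\qquad\text{for all polynomials }\psi\text{ of degree at most }4M.
$$

The vectors $h_D$ form a bounded set. Any linear functional of $h_D$ is supplied by one polynomial reading.

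Scale the Euclidean norm on $\mathcal V$ so that $\|h\|\le1$ implies $|h|\le c^\circ$ pointwise. For such $h$, the law $D_h=D^\circ+h\sigma$ belongs to $\mathcal C$ and has $h_{D_h}=h$. Every bounded reading of $D_h$ is affine in $h$. The *kernel* of a list of readings is the common kernel in $\mathcal V$ of their linear parts. Write $\theta_{j,n}(h;p)=\int\varphi_{j,n}(p,\cdot)h\,d\sigma$.

Call an integer $T\ge0$ *admissible at level $n$* if $T\le1$, or if $T<n$ and $2T<(d-2)(n-2)$.

**Lemma 6** (Freedom of moment derivatives)**.** *Fix a level $n_0$ and an admissible $T_n$ at each level $n\ge n_0$. The numbers*

$$
\partial_p^\alpha\theta_{j,n}(h;p^\circ),\qquad j\le d,\quad n_0\le n\le2M,\quad|\alpha|\le T_n,
$$

*can be prescribed arbitrarily by some $h\in\mathcal V$ with $\theta_{j,n}(h;\cdot)\equiv0$ for all $j$ and all $n<n_0$.*

*Proof.* We use the following theorem of Stanley (1980) and Watanabe (1987). In $\mathbb R[t_1,\dots,t_d]/(t_1^{b_1},\dots,t_d^{b_d})$, multiplication by $t_1+\dots+t_d$ is injective on forms of degree $l$ whenever $2l<\sum_i(b_i-1)$.

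Fix a level $n$ and put $T=T_n$. We claim that the functions $\partial_p^\alpha\varphi_{j,n}(p^\circ,\cdot)$, for $j\le d$ and $|\alpha|\le T$, are independent on the sphere modulo polynomials of degree less than $2n$.

The linear forms $a^{\circ\top}v$ and $(z_i-z_r)^\top v$, $i<r$, are independent. A nontrivial combination of our functions therefore has leading form

$$
(a^{\circ\top}v)^{n-T}\sum_jv_j^nR_j(Zv),
$$

where the $R_j$ are forms of degree $T$, not all zero. Suppose this combination agrees on the sphere with a polynomial of degree less than $2n$. Their difference is divisible by $\|v\|^2-d$, so the leading form is divisible by the irreducible polynomial $\|v\|^2$. Hence

$$
\sum_jv_j^nR_j(Zv)=\|v\|^2g(v)
$$

for a form $g$ of degree $n+T-2$.

Split $g=\sum_{\epsilon\in\{0,1\}^d}v^\epsilon g_\epsilon(v_1^2,\dots,v_d^2)$ by parity. Reducing the last identity modulo $(v_1^n,\dots,v_d^n)$ shows that $t_1+\dots+t_d$ annihilates $g_\epsilon$ in the quotient with $b_i=\lceil(n-\epsilon_i)/2\rceil$. Here

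$$
2\deg g_\epsilon=n+T-2-|\epsilon|,\qquad \sum_i(b_i-1)=\begin{cases}d(n-2)/2,&n\text{ even},\\ d(n-1)/2-|\epsilon|,&n\text{ odd}.\end{cases}
$$

The injectivity condition holds whenever $2T<(d-2)(n-2)$. The only other admissible case is $(d,n,T)=(3,4,1)$. There $|\epsilon|$ is odd, so $2\deg g_\epsilon\le2<3$ and the condition holds again.

Thus $g=\sum_jv_j^ng_j$ for forms $g_j$ of degree $T-2$, interpreted as zero if $T<2$. Since $T<n$, a monomial of degree $n+T$ is divisible by at most one $v_j^n$. Therefore $R_j(Zv)=\|v\|^2g_j$ for each $j$. The left side is constant along the nonzero space $\ker Z$. A nonzero multiple of $\|v\|^2$ has degree at least two in every direction. So all $R_j$ vanish, and this contradiction proves the claim.

By duality, a polynomial of degree at most $2n$ orthogonal to all lower-degree polynomials can realize any prescribed derivatives at level $n$. It belongs to $\mathcal V$ and leaves lower levels unchanged. Apply this successively at $n=n_0,\dots,2M$. □

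### A.3 Root adjustment

For $h\in\mathcal V$, define the truncated field

$$
\mathcal H_j(\delta,x,h)=\Psi_j\big(\delta,x,(\delta^{\ell(n)}\theta_{j,n}(h;p))_n\big).
$$

For bounded $h$ and small $\delta$, the implicit function theorem gives a solution $x(\delta,h)=x^\circ+O(\delta)$ of $Z\mathcal H=\kappa\mathbf 1$. Denote its first $r-1$ coordinates by $p(\delta,h)$. At this root, put

$$
U(\delta,h)=\mathcal H,\qquad E=D_x\mathcal H,\qquad P(\delta,h)=I-E(ZE)^{-1}Z.
$$

These objects are smooth functions of $\delta$ and of the coefficients of the polynomials $\delta^{\ell(n)}\theta_{j,n}(h;\cdot)$. Their Taylor coefficients in $\delta$ are therefore polynomials in $h$, and their $i$th derivatives in $h$ are $O(\delta^{i(m-1)})$. The maps $u_i$ of Section 4.1 are the Taylor coefficients of $U$ when $M=N$.

Let $h,h'$ have roots $x,x'$ and responses $U,U'$. Put $g=\mathcal H(\delta,x,h')-\mathcal H(\delta,x,h)$. Integrating from $x$ to $x'$ gives $U'-U=g+(E^\circ+O(\delta))(x'-x)$. Since $Z(U'-U)=0$ and $ZE^\circ$ is invertible,

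$$
\|x'-x\|+\|U'-U\|=O(\|g\|),\qquad U'-U-E^\circ(x'-x)=g+O(\delta\|g\|). \tag{3}
$$

The same argument at the true root, with Lemma 4, gives

$$
x_D=x(\delta,h_D)+O(\delta^M),\qquad U_D=U(\delta,h_D)+O(\delta^M). \tag{4}
$$

Use subscripts for derivatives in $x$ and in directions $\eta,\eta'\in\mathcal V$. Derivatives of $U$ lie in $\ker Z$, and $PE=0$. Differentiating the root equation thus yields

$$
x_\eta=-(ZE)^{-1}Z\mathcal H_\eta,\qquad U_{\eta\eta'}=P\big(\mathcal H_{\eta\eta'}+\mathcal H_{\eta x}x_{\eta'}+\mathcal H_{\eta'x}x_\eta+\mathcal H_{xx}[x_\eta,x_{\eta'}]\big). \tag{5}
$$

The matrices $\mathsf D_i=\operatorname{diag}_j(a_j^\circ\langle s^i\rangle_j)$ are invertible by Lemma 5. With $\theta_n=(\theta_{j,n})_j$, define

$$
b(h)=\mathsf D_m\theta_{2m}(h;p^\circ),\qquad \Omega(h)=P^\circ\mathsf D_m\,D_p\theta_{2m}(h;p^\circ),\qquad \xi(h)=-(ZE^\circ)^{-1}Zb(h).
$$

Write $\xi=(\xi_p,\xi_\lambda)$. By Lemma 6, $(b,\Omega)$ maps $\mathcal V$ onto $\mathbb R^d\times(\ker Z)^{r-1}$. In particular, $\xi$ is onto $\mathbb R^r$. By (1) and (3),

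$$
\begin{aligned}
x(\delta,h)-x(\delta,0)&=\delta^{m-1}\xi(h)+O(\delta^m),\\
U(\delta,h)-U(\delta,0)&=\delta^{m-1}P^\circ b(h)+O(\delta^m).
\end{aligned} \tag{6}
$$

## B PROOF OF THE EXACT COUNTS

We prove Theorem 1. Take $M=N$. By (4), it is equivalent to predict $U(\delta,h_D)$.

**The rank formula.** Each $u_i$ with $i<N$ is constant along $\ker\mathsf B^{(N)}$. Reading $h_D$ modulo this kernel therefore gives order $N$.

Conversely, let fixed readings with kernel $K$ give order $N$. If $\eta\in K$ and $h,h+\eta$ lie in the unit ball, the two laws give the same answers. Their responses differ by $O(\delta^N)$, so $u_i(h+\eta)=u_i(h)$ for $i<N$. For each $\eta\in K$, the polynomials $\partial_\eta u_i$ thus vanish on an open set, and hence identically. This gives $K\subset\ker\mathsf B^{(N)}$.

**Tuned readings through order $2m-2$.** Let $\Lambda_\delta=D_hU(\delta,0)$. Since $3m-3\ge2m-1$, Taylor's theorem gives

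$$
U(\delta,h)=U(\delta,0)+\Lambda_\delta h+\tfrac12\delta^{2m-2}\mathsf Q(h,h)+O(\delta^{2m-1}) \tag{7}
$$

for a symmetric bilinear map $\mathsf Q$. The range of $\Lambda_\delta$ lies in $\ker Z$. So $d-r$ readings supply $\Lambda_\delta h_D$ and give order $2m-2$.

Suppose a predictor uses fewer readings, in any number of rounds. Run it on $D^\circ$, and let $K$ be the kernel of the readings it selects. Every $D_h$ with $h\in K$ and $\|h\|\le1$ gives the same answers. As $P^\circ b$ has rank $d-r$, some unit $h\in K$ has $\|P^\circ b(h)\|$ at least the least positive singular value of $P^\circ b$. By (6), the error is at least a constant times $\delta^{m-1}$. This proves $k_L(N)=d-r$ in (a).

**The quadratic term.** Equations (1) and (5) show that

$$
\mathsf Q(\eta,\eta')=\mathsf Q_0\big(b(\eta),b(\eta')\big)+\Omega(\eta)\xi_p(\eta')+\Omega(\eta')\xi_p(\eta) \tag{8}
$$

for a bilinear map $\mathsf Q_0$. Define

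$$
\mathcal N=\{\eta:\ P^\circ b(\eta)=0,\ \mathsf Q(\eta,\cdot)=0\},\qquad \iota=\dim\,(b,\Omega)(\mathcal N). \tag{9}
$$

Since $\mathcal N\supset\ker(b,\Omega)$, its codimension is $d+(d-r)(r-1)-\iota=r(d-r+1)-\iota$.

Let $\eta\in\mathcal N$. Testing (8) with $b(\eta')=0$ and arbitrary $\Omega(\eta')$ gives $\xi_p(\eta)=0$. Since $P^\circ b=b+E^\circ\xi$, it follows that $b(\eta)=-\xi_\lambda(\eta)\,\partial_\lambda H_0(x^\circ)$. If also $\xi_\lambda(\eta)=0$, then $b(\eta)=0$, and (8) forces $\Omega(\eta)=0$. Hence $\iota\le1$.

Suppose $\iota=1$, and normalize $\xi_\lambda(\eta)=1$. Because $\partial_\lambda f_\lambda=-f_\lambda^2$, we have $b_j(\eta)=a_j^\circ f_{\lambda^\circ}(\nu_j(p^\circ))^2$. Given $u\in\ker Z$, take $\eta'$ with $b(\eta')=u$, so that $\xi(\eta')=0$. Only $\mathcal H_{\eta\eta'}$ and $\mathcal H_{\eta'x}x_\eta$ then contribute to $\mathsf Q$ in (5). Their leading coefficients in coordinate $j$ are

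$$
u_j\,\frac{f^{(2m)}f^2}{(f^{(m)})^2}\qquad\text{and}\qquad-u_j\,\frac{(f^2)^{(m)}}{f^{(m)}},
$$

evaluated at $\nu_j(p^\circ)$. Therefore $P^\circ\operatorname{diag}(\omega_j)u=0$ for all $u\in\ker Z$, where $\omega_j>0$ by Lemma 5. An invertible matrix thus maps $\ker Z$ into $\ker P^\circ$. This requires $d-r\le r$.

**Tuned readings at order $2m-1$.** The map $P^\circ b$ supplies $d-r$ independent functionals vanishing on $\mathcal N$. Complete them to a basis of the annihilator of $\mathcal N$. Read the added functionals and $\Lambda_\delta h_D$. Since $\delta^{1-m}\Lambda_\delta=P^\circ b+O(\delta)$, these readings determine $h_D$ modulo $\mathcal N$ within $O(\delta)$. They therefore determine $\mathsf Q(h_D,h_D)$ within $O(\delta)$, and (7) gives order $2m-1$.

Conversely, let one-round readings with kernels $K_\delta$ give order $2m-1$. Along some sequence $\delta\downarrow0$, the kernels have constant dimension and converge to a subspace $K_0$. Take $\eta\in K_0$ with $\|\eta\|<1/2$, and choose $\eta_\delta\in K_\delta$ converging to $\eta$. For $\|h\|\le1/2$, equation (7) gives

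$$
\Lambda_\delta\eta_\delta+\delta^{2m-2}\big(\mathsf Q(\eta_\delta,h)+\tfrac12\mathsf Q(\eta_\delta,\eta_\delta)\big)=O(\delta^{2m-1}).
$$

Dividing by $\delta^{m-1}$ shows that $P^\circ b(\eta)=0$. Subtracting the case $h=0$ shows that $\mathsf Q(\eta,h)=0$. Thus $K_0\subset\mathcal N$, and $k_1(2m-1)=\operatorname{codim}\mathcal N$.

**Fixed readings.** Let $m\le N\le2m-1$, and let $\Lambda^{(i)}$ be the coefficient of $\delta^i$ in $\Lambda_\delta$. By (7), $\ker\mathsf B^{(N)}$ is defined by $\Lambda^{(i)}\eta=0$ for $m-1\le i<N$, together with $\mathsf Q(\eta,\cdot)=0$ if $N=2m-1$.

The conditions from $\Lambda^{(m-1)}=P^\circ b$ and, when present, from $\mathsf Q$ involve only level $2m$. They have rank $k_1(N)$. For $i\ge m$, the map $\Lambda^{(i)}$ takes values in $\ker Z$ and involves only levels up to $2i+2$. On vectors whose lower levels vanish, it equals $P^\circ\mathsf D_{i+1}\theta_{2i+2}(\cdot\,;p^\circ)$, which is onto $\ker Z$ by Lemma 6. Each $i=m,\dots,N-1$ therefore adds exactly $d-r$ conditions. Hence $k_{\rm fix}(N)=k_1(N)+(N-m)(d-r)$. □

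## C PROOF OF THE ROUND TRADE-OFF

We prove Theorem 2, with the convention $\rho^0=1$.

### C.1 Upper bound

Take $M=N$. Suppose that the truncated roots and responses of all laws compatible with the current answers lie within $O(\delta^\tau)$ of one another. Choose $\hat p$ within $O(\delta^\tau)$ of their shares. Initially this holds with $\tau=1$ and $\hat p=p^\circ$.

For real $\tau'\in[\tau,N]$, read

$$
\partial_p^\alpha\theta_{j,n}(h_D;\hat p)\qquad\text{for } j\le d,\quad \ell(n)<\tau',\quad |\alpha|<\tau'/\tau .
$$

There are at most $2\tau'$ such levels and $(2\tau'/\tau)^{r-1}$ such multi-indices. The cost is at most $2^rd\,\tau'^r/\tau^{r-1}$. By Taylor's theorem, two laws that remain compatible have scaled moments within $O(\delta^{\tau'})$ of each other at either root. By (3), the hypothesis now holds with $\tau'$.

For finite $L$, put $k=N^{\gamma_L}$ and $\tau_i=\max\{1,2^{i-L}k^{1-\rho^i}\}$. This sequence is nondecreasing, with $\tau_0=1$ and $\tau_L=N$. Skip any round with $\tau_i=1$. For the other rounds, $r\rho^i=(r-1)\rho^{i-1}$ gives

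$$
\tau_i^r/\tau_{i-1}^{r-1}\le2^{i-L+r-1}k.
$$

The total cost is at most $4^rdk$. For $L=1$ the readings do not depend on $\delta$, which bounds $k_{\rm fix}$. Letting $L\to\infty$ in $k_\infty\le k_L$ gives the remaining upper bound.

### C.2 A ball of roots survives each round

**Lemma 7** (Persistence of ambiguity)**.** *Fix $\varepsilon\in(0,1]$, $c>0$, and integers $k,T\ge0$ and $J,\tau\ge1$ such that*

$$
dk<SJ,\qquad\text{where } S=\binom{T+r-1}{r-1}.
$$

*Put $i_*=m+T+J-1$ and $\tau'=2(i_*-1+\tau T)$, and assume $M\ge i_*$. There is $c'>0$ for which the following holds for all small $\delta$.*

*Let $K\subset\mathcal V$ be a subspace of codimension at most $k$, and let $F$ be a nonempty subset of the unit ball. If $T\ge1$, assume that $\{p(\delta,h):h\in F\}$ contains a ball of radius $c\delta^\tau$. Then, for some $h\in F$, the image of*

$$
F'=\{h+\eta:\ \eta\in K,\ \|\eta\|\le\varepsilon\}
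$$

*under $(U,x)$ contains a ball of radius $c'\delta^{\tau'}$ in the affine space $\{U:ZU=\kappa\mathbf 1\}\times\mathbb R^r$.*

*Proof. Step 1: moments on a grid.* Let $p_*$ be the center of the given ball, or any $p(\delta,h)$ with $h\in F$ if $T=0$. Then $p_*=p^\circ+O(\delta)$. Consider the $S$ points

$$
p_\alpha=p_*+\frac{c\delta^\tau}{T+1}\,\alpha,\qquad \alpha\in\mathbb N_0^{r-1},\quad|\alpha|\le T.
$$

Prescribing a polynomial's values on this grid is equivalent to prescribing its normalized forward differences at $p_*$ through order $T$. Bounded values correspond to differences of size $O(\delta^{-\tau T})$. As $\delta\downarrow0$, these differences converge to the derivatives at $p^\circ$, as functionals on polynomials of degree at most $2M$.

The order $T$ is admissible at every level $n\ge2(m+T)$. Apply Lemma 6, and recall that linear maps near a surjection have uniformly bounded right inverses. We obtain a linear map $w\mapsto\eta\in\mathcal V$, of norm $O(\delta^{-\tau T})$, such that

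$$
\theta_{j,2i}(\eta;p_\alpha)=w_{j,\alpha,i}\qquad(m+T\le i\le i_*)
$$

and all other levels of $\eta$ vanish on the grid.

*Step 2: a poorly observed grid point.* For each $j$, consider the arrays supported on coordinate $j$ that map into $K$. They form a subspace of $\mathbb R^{SJ}$ of codimension at most $k$. Let $\Gamma_j$ be its orthogonal projector.

The $d$ complementary projectors have total trace at most $SJ-1$. For some $\alpha$, their diagonal entries in block $\alpha$ therefore sum to at most $J-1/S$. So every $\Gamma_j$ has a diagonal entry at least $1/(SJ)$ in this block. The corresponding column has norm at most one, and its block $\alpha$ has norm at least $1/(SJ)$.

Map this column into $K$ and rescale it. For a small fixed $c_1>0$, we obtain $\eta_j\in K$ with $\|\eta_j\|\le\varepsilon/d$ such that the vector

$$
\zeta_j=\big(\delta^{\ell(n)}\theta_{j,n}(\eta_j;p_\alpha)\big)_n
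$$

is supported on even levels and has norm $c_1\delta^{i_*-1+\tau T}=c_1\delta^{\tau'/2}$. The moments of $\eta_j$ at $p_\alpha$ vanish in all other coordinates.

*Step 3: curvature.* Choose $h\in F$ with $p(\delta,h)=p_\alpha$, and let $x,U$ be its root and response. At the fixed state $x$, replacing $h$ by $h+\sum_jt_j\eta_j$ changes coordinate $j$ of the field by

$$
g_j(t_j)=\Psi_j(\delta,x,y_j+t_j\zeta_j)-\Psi_j(\delta,x,y_j).
$$

Here $y_j=O(\delta)$ is the vector of scaled moments of $h$ in coordinate $j$.

By (1), the Hessian of $\Psi_j$ in the even variables at $(0,x^\circ,0)$ is $a_j^\circ[\langle s^{i+i'}\rangle_j]_{i,i'}$. It is definite by Lemma 5. Hence, for small $\delta$, the function $g_j''$ has constant sign and size at least $2c_2\delta^{\tau'}$ on $[-1,1]$, for some fixed $c_2>0$.

Put $\Delta=c_2\delta^{\tau'}$. Since $g_j(0)=0$, we have $|g_j(1)+g_j(-1)|\ge2\Delta$. On one side of zero there is therefore a first point $t_j^*\in[-1,1]$ at which $|g_j|=\Delta$. Write $g_j(t_j^*)=\epsilon_j\Delta$ with $\epsilon_j=\pm1$.

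*Step 4: filling a ball.* Let each $t_j$ range between $0$ and $t_j^*$. Let $x',U'$ be the root and response of $h+\sum_jt_j\eta_j\in F'$. By (3), the continuous map

$$
\Phi(t)=U'-U-E^\circ(x'-x)
$$

satisfies $\Phi_j(t)=g_j(t_j)+O(\delta\Delta)$. Thus $\epsilon_j\Phi_j<\Delta/3$ on the face $t_j=0$, and $\epsilon_j\Phi_j>2\Delta/3$ on the face $t_j=t_j^*$.

The Poincaré–Miranda theorem (Miranda, 1940) states that a continuous map from a $d$-dimensional box to $\mathbb R^d$ has a zero if each coordinate has opposite signs on the corresponding pair of faces. Applied to translates of $\Phi$, it shows that the image of $\Phi$ contains a cube of side $\Delta/3$. Finally, $(u,\xi)\mapsto u-E^\circ\xi$ is a fixed linear isomorphism from $\ker Z\times\mathbb R^r$ onto $\mathbb R^d$. The preimage of the cube, translated by $(U,x)$, contains the required ball. □

### C.3 Lower bound

Suppose a predictor of order $N\ge m$ uses at most $k$ readings. Theorem 1 gives $k\ge1$. The integers chosen below depend only on $k,L,d,r,m$, and we take $M$ larger than all of them. By (4), a ball of indistinguishable truncated responses of radius $c'\delta^{\tau'}$ then forces $N\le\tau'$.

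**Unlimited rounds.** Let $K$ be the kernel of the readings selected on $D^\circ$. Apply Lemma 7 with $F=\{0\}$, $T=0$ and $J=dk+1$. All laws in $F'$ give the same answers, so

$$
N\le2(m-1+dk). \tag{10}
$$

**Finitely many rounds.** Put $\varepsilon=1/(L+1)$. We construct sets $F_i\subset\mathcal V$ and integers $\tau_i\ge2m-2$ with three properties:

- every $h\in F_i$ has $\|h\|\le(i+1)\varepsilon$;
- the laws $D_h$, $h\in F_i$, give the same answers in the first $i$ rounds;
- their pairs $(U,x)$ cover a ball of radius at least a constant times $\delta^{\tau_i}$.

Lemma 7 with $K=\mathcal V$, $F=\{0\}$, $T=0$ and $J=1$ gives $F_0$, with $\tau_0=2m-2$.

Given $F_{i-1}$, the readings selected in rounds $1,\dots,i$ are common to its laws. Let $K$ be their kernel. Put $\tau=\tau_{i-1}$ and

$$
T=\Big\lceil\big((r-1)!\,dk/\tau\big)^{1/r}\Big\rceil,\qquad J=\tau T+1 .
$$

Then $SJ>\tau T^r/(r-1)!\ge dk$, so Lemma 7 applies. Let $F_i=F'$. Each of its laws gives the same answers through round $i$ as its base point in $F_{i-1}$. The new exponent is

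$$
\tau_i=2(m-1+T+2\tau T)\le8\tau T.
$$

If $\tau_{i-1}\le k$, this gives $\tau_i\le C_1k^{1/r}\tau_{i-1}^{\rho}$ with $C_1=16((r-1)!\,d)^{1/r}$. By induction,

$$
\tau_i\le C_1^r\,\tau_0\,k^{1-\rho^i}\qquad\text{as long as }\tau_0,\dots,\tau_{i-1}\le k. \tag{11}
$$

If (11) applies at $i=L$, then $N\le\tau_L\le C_1^r\tau_0k^{1-\rho^L}$. Otherwise, the first index with $\tau_i>k$ gives $k\le C_1^r\tau_0k^{1-\rho^L}$, and we insert this in (10). In both cases $N\le C_2k^{1/\gamma_L}$, where $C_2\ge1$ depends only on $d,r,m$. Since $\gamma_L\le r$, we obtain $k\ge C_2^{-r}N^{\gamma_L}$. The inequality $k_{\rm fix}\ge k_1$ completes the proof. □

## D PROOF OF THE LEADING CONSTANT

We prove Theorem 3. Take $M=N$ large. Call the functional $h\mapsto\partial_p^\alpha\theta_{j,n}(h;p^\circ)$, with $|\alpha|\le n$, a *jet* of weight $\ell(n)+(m-1)|\alpha|$. The hypothesis on $p_{D^\circ}$, together with (4) and (6), gives

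$$
p(\delta,h)=p^\circ+\delta^{m-1}t(h)+O(\delta^m), \tag{12}
$$

where $t(h)=t(0)+\xi_p(h)$ is an affine map onto $\mathbb R^{r-1}$.

### D.1 Counting jets

Read all jets of weight less than $N$. By (12) and (3), they determine the response within $O(\delta^N)$. For fixed $j$ and $\alpha$, the levels read are

$$
\max\{2m,|\alpha|\}\le n\le2N-2(m-1)|\alpha|.
$$

Comparing the sum over $\alpha$ with an integral, the total number is

$$
d\sum_{\alpha\in\mathbb N_0^{r-1}}\big(2N-(2m-1)|\alpha|\big)_++O(N^{r-1})=\frac{d\,(2N)^r}{r!\,(2m-1)^{r-1}}+O(N^{r-1}). \tag{13}
$$

This proves the upper bound.

Since $(d,r)\ne(3,2)$, either $d\ge4$ or $r=1$. In both cases, Lemma 6 shows that the jets with $|\alpha|\le n-3$ are linearly independent. Imposing this restriction and lowering $N$ by a constant change (13) by only $O(N^{r-1})$. By Theorem 1, it remains to prove the following lemma.

### D.2 Almost every jet affects the response

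**Lemma 8** (Invisible directions have high weight)**.** *There is a set of exceptional jets, of size bounded independently of $N$, with the following property. If $\eta\in\ker\mathsf B^{(N)}$ and its exceptional jets vanish, then all its jets of weight less than $N-(2m+2r+1)$ vanish.*

*Proof. Step 1: test polynomials.* Put $i_*=m+2r+3$. Let $\Pi_j$ consist of those $\pi\in\operatorname{span}(s^m,\dots,s^{i_*})$ for which $x\mapsto a_j(p)\langle\pi\rangle_{j,x}$ and its gradient vanish at $x^\circ$. It has codimension at most $r+1$ in a space of dimension $2r+4$.

Call $l\in\mathbb N_0$ *exceptional for $j$* if some nonzero $\chi\in\operatorname{span}(s^l,s^{l+1})$ has $\langle\pi\chi\rangle_j=0$ for all $\pi\in\Pi_j$. There are at most $2r+2$ such $l$. Otherwise $r+2$ of them have equal parity, so their polynomials $\chi$ use disjoint pairs of monomials. By Lemma 5, these define $r+2$ independent functionals vanishing on $\Pi_j$, which is impossible.

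Declare a jet exceptional if its $\ell(n)$ is exceptional for its coordinate $j$. This involves finitely many levels, independent of $N$.

*Step 2: each coordinate survives projection.* We claim that, for each $j$ and all $h$ outside a proper algebraic subset of $\mathcal V$,

$$
\|P(\delta,h)e_j\|\ge c_h\delta^{m-1}\qquad\text{for small }\delta,\text{ with } c_h>0. \tag{14}
$$

The Taylor coefficients of $P(\delta,h)e_j$ are polynomials in $h$. It suffices to show that one of order at most $m-1$ is not identically zero. This is immediate if $P^\circ e_j\ne0$.

Otherwise $e_j=E^\circ(\zeta_p,\zeta_\lambda)$ for some $(\zeta_p,\zeta_\lambda)\in\mathbb R^r$. Every coordinate of $\partial_\lambda H_0(x^\circ)$ is nonzero, so $\zeta_p\ne0$. Choose $h$ with $b(h)=0$ and $\Omega(h)\zeta_p\ne0$. By (1) and (6), replacing $0$ by $h$ changes $E$ by

$$
\delta^{m-1}\big[\mathsf D_mD_p\theta_{2m}(h;p^\circ),\ 0\big]+O(\delta^m).
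$$

The differential of the projector is $dP=-P\,dE\,(ZE)^{-1}Z$. Therefore

$$
\big(P(\delta,h)-P(\delta,0)\big)e_j=-\delta^{m-1}\Omega(h)\zeta_p+O(\delta^m),
$$

which proves the claim.

*Step 3: the lowest nonzero weight.* Let $\eta$ satisfy the hypotheses of the lemma. We may assume that it has a nonzero jet. Let $w$ be the least weight of such a jet, attained in coordinate $j$.

By (12), all scaled moments of $\eta$ at $p(\delta,h)$ are $O(\delta^w)$. So $x_\eta=O(\delta^w)$ by (5). In coordinate $j$,

$$
\delta^{\ell(n)}\theta_{j,n}\big(\eta;p(\delta,h)\big)=\delta^w\phi_n(t(h))+O(\delta^{w+1}).
$$

Each polynomial $\phi_n$ is zero or homogeneous of degree $(w-\ell(n))/(m-1)$, and at least one is nonzero. Different values of $\ell(n)$ give different degrees. For levels with $\ell(n)=l$, the polynomials $\chi_{j,n}$ at $x^\circ$ are $s^l$ and $a_j^\circ s^{l+1}$. Since the exceptional jets of $\eta$ vanish, Step 1 provides $\pi\in\Pi_j$ for which

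$$
R(t)=\sum_n\phi_n(t)\,\langle\pi\chi_{j,n}\rangle_j
$$

is not the zero polynomial. Fix $h$ satisfying both (14) and $R(t(h))\ne0$. All derivatives below are taken at $h$ and its root.

*Step 4: a variation that fixes the root to first order.* By Lemma 6 and continuity, the values and first derivatives of all moments at $p(\delta,h)$ can be prescribed with a uniformly bounded right inverse. Choose a bounded $\eta'=\eta'(\delta)$ for which all these first derivatives vanish, and all values vanish except

$$
\theta_{j,2i}\big(\eta';p(\delta,h)\big)=\delta^{i_*-i}\pi_i(\delta),\qquad m\le i\le i_* .
$$

Set $\pi_i(\delta)=\pi_i$ for $i>m$. Choose $\pi_m(\delta)$ so that

$$
\partial_{\eta'}\mathcal H_j=\delta^{i_*-1}\sum_i\pi_i(\delta)\,\partial_{y_{2i}}\Psi_j=0 .
$$

Since $\langle\pi\rangle_j=0$ and $a_j^\circ\langle s^m\rangle_j\ne0$, equation (1) shows that this is possible with $\pi_m(\delta)=\pi_m+O(\delta)$.

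Now $\mathcal H_{\eta'}=0$, so $x_{\eta'}=0$. Both $\mathcal H_{\eta'x}$ and $\mathcal H_{\eta\eta'}$ vanish outside coordinate $j$. The gradient condition defining $\Pi_j$ gives $\mathcal H_{\eta'x}=O(\delta^{i_*})$. By (1),

$$
\mathcal H_{\eta\eta'}=\delta^{w+i_*-1}\big(R(t(h))+O(\delta)\big)e_j.
$$

Substitution in (5) yields

$$
U_{\eta\eta'}=\delta^{w+i_*-1}\big(R(t(h))+O(\delta)\big)P(\delta,h)e_j .
$$

By (14), its norm is at least a positive constant times $\delta^{w+i_*+m-2}$.

On the other hand, $\eta\in\ker\mathsf B^{(N)}$ means that $U_\eta$ is $\delta^N$ times a smooth function of $(\delta,h)$. As $\eta'$ is bounded, $U_{\eta\eta'}=O(\delta^N)$. Hence $w\ge N-(i_*+m-2)=N-(2m+2r+1)$. □

By Lemma 8, $\operatorname{rank}\mathsf B^{(N)}$ plus the number of exceptional jets is at least the rank of the jets of weight less than $N-(2m+2r+1)$. By Appendix D.1, the latter rank has the asymptotic value (13). This proves Theorem 3. □
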